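# One-Sided Matrix Completion from Chosen Entries: Tight Bounds and an Exponential Gain from Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix completion asks for the second-moment matrix of a tall $n\times d$ matrix when only $C$ entries of each row are observed. For rows drawn from $r$ common factors, Zhang, Zhang, Nguyen and Lan (2026) proved a sample bound that is linear in $d$, up to a logarithm, and proportional to $C^{-2}$. We determine how far this can be improved by any estimator and any choice of the observed entries.

Suppose the factors are incoherent, well conditioned and of equal norm, and that no squared entry exceeds $\nu$ times the average. Let $r$ be large in terms of $C$ and $\nu$, and let $d\ge \mathrm{poly}(r)$. If the observed positions are fixed in advance, constant relative error takes $\Theta\big(r^2d/\sum_{\ell\ge2}\binom C\ell\nu^{2-\ell}\big)$ rows. If they are chosen adaptively, it takes $\Theta(r^2d/2^C)$ rows. Thus for $\nu\ge C$, the factor $C^{-2}$ is optimal among all fixed designs, while adaptivity improves it to $2^{-C}$ and no further. Two batches and polynomial time suffice. Without the bound on individual entries, even adaptive designs need $\Omega(r^2d/C^2)$ rows.

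## 1 Introduction

Completing a matrix of rank $r$ generally requires at least $r$ observations in each row. Many panels of ratings or genotypes fall short of this, but have far more rows than columns. Cao, Liang and Valiant (2023) showed that the second-moment matrix, and hence the row span, can still be estimated from two entries per row.

Zhang, Zhang, Nguyen and Lan (2026) studied this problem when each entry is observed with probability $C/d$. In their *common means model*, every row is one of $r$ unknown vectors. They showed that $O(dr^5C^{-2}\epsilon^{-2}\log d)$ rows suffice for a Hájek estimator followed by low-rank fitting, and they asked whether the rank dependence can be improved.

The factor $C^{-2}$ reflects the $\binom C2$ pairwise products that a row supplies. A row also supplies about $2^C$ products of higher order, and in a survey or an assay one can often choose which entries to measure. We ask how much these two resources are worth.

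The answer depends on the *spikiness* $\nu$ of the factors, the ratio of their largest squared entry to the average one. Define
$$\Gamma_\nu(C)=\sum_{\ell=2}^{C}\binom C\ell\nu^{2-\ell}.$$
We prove that the optimal numbers of rows for fixed and adaptive designs are
$$n_{\rm fix}\asymp\frac{r^2d}{\Gamma_\nu(C)},\qquad n_{\rm ad}\asymp\frac{r^2d}{\Gamma_1(C)}\asymp\frac{r^2d}{2^C}.\tag{1}$$
Under a fixed design, a product of $\ell$ entries is therefore worth $\nu^{2-\ell}$ pairs. Under an adaptive design, every product is worth as much as a pair.

**Table 1.** Rows for constant relative error, with bounded coherence and condition number. The second line also achieves a finer accuracy; see Remark 3.7.

| Sampling | Rows | Reference |
|---|---|---|
| Two random entries | $O(\nu^2r^2d\log d)$ | Cao et al. (2023) |
| Independent entries, rate $C/d$ | $O(r^5d\log d/C^2)$ | Zhang et al. (2026) |
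| Best fixed design | $\Theta(r^2d/\Gamma_\nu(C))$ | This paper |
| Best adaptive design | $\Theta(r^2d/2^C)$ | This paper |

**Summary of contributions.**

1. We prove both lower bounds in (1). The first also shows that $C^{-2}$ is optimal for independent sampling at rate $C/d$. The second allows the entries to be read in any adaptive order.
2. We match both bounds with one polynomial-time estimator, which averages exponentially many nearly uncorrelated statistics from each row.
3. For factors with $\pm1$ entries, we obtain the rate $rd/\log(1+2^C/r)$ for every $C\ge3$. We also show that an exponential gain survives unequal norms, and that it can vanish for very spiky factors.

The rates in (1) are tight at constant accuracy, for $r\gtrsim(2\nu)^{C-1}$ and $d\ge\mathrm{poly}(r)$. We do not claim the optimal dependence on accuracy or conditioning.

**Organization.** Section 2 sets up the problem, and Section 3 gives the estimator and the main results. Section 4 presents the key lemmas and two extensions. Sections 5 and 6 discuss related work and open questions. The remaining proofs are in Appendices A–D.

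## 2 Preliminaries and Notations

Let $r\ge2$, and let $U=[u_1,\dots,u_r]\in\mathbb R^{d\times r}$ have rows $v_1,\dots,v_d\in\mathbb R^r$. Each row of $M\in\mathbb R^{n\times d}$ equals $u_s^\top$ for an independent, uniform, hidden *label* $s\in[r]$. The target is
$$T=\mathbb E[M^\top M/n]=UU^\top/r.$$

**Assumption 2.1.** For $\nu,\mu,\kappa\ge1$, the class $\mathcal U(\nu,\mu,\kappa)$ consists of the matrices $U$ that satisfy, for all $s$ and $j$,
$$\|u_s\|^2=d,\qquad U_{js}^2\le\nu,\qquad\|v_j\|^2\le\mu r,\qquad\sigma_{\max}(U)\le\kappa\,\sigma_{\min}(U).$$

The last two conditions are the incoherence and conditioning assumptions of Zhang et al. The entrywise bound is of the kind used by Cao et al. In this class,
$$\mathbb E\|M^\top M/n-T\|_F^2\le d^2/n\le(r/n)\|T\|_F^2,$$
so the empirical and population targets are interchangeable when $n\gg r$.

**Designs.** In a *fixed* design, the sets $S_1,\dots,S_n\subseteq[d]$ of observed positions are chosen, possibly at random, without looking at $M$. An *adaptive* design reads entries one at a time, in any order, using everything it has seen.

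A procedure has *accuracy $\epsilon$* on a class if, for every $U$ in the class, $\|\widehat T-T\|_F\le\epsilon\|T\|_F$ with probability at least $2/3$. Let $n_{\rm fix}$ and $n_{\rm ad}$ be the least $n$ for which this is possible on $\mathcal U(\nu,\mu,\kappa)$ with at most $C\le d$ entries per row.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $G^{\circ\ell}$ for entrywise powers. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. For positive semidefinite $G$ and $F$, the Schur product theorem gives
$$\lambda_{\min}(G)\operatorname{diag}(F)\preceq G\circ F\preceq\lambda_{\max}(G)\operatorname{diag}(F).\tag{2}$$

## 3 Estimation and Recovery Guarantees

We first learn the factors on a small pool of *anchor* columns, at a cost that does not depend on $d$.

**Lemma 3.1 (Pilot).** Let $U\in\mathcal U(\nu,\mu,\kappa)$ and $\eta\in(0,1)$. There is a fixed design with $\mathrm{poly}(r,\nu,\kappa,1/\eta)$ rows and at most three entries per row with the following guarantee. In polynomial time, it yields indices $j_1,\dots,j_{d_0}\in[d]$ and a matrix $A\in\mathbb R^{d_0\times r}$ whose columns have squared norm $d_0$. With probability at least $0.9$, after relabeling the factors,
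$$\max_{a,s}|A_{as}-U_{j_as}|\le\eta,\qquad\|A^\top A/d_0-U^\top U/d\|\le\eta.$$

Fix $\epsilon\in(0,1)$ and an integer $k$ with
$$1\le k\le C-1,\qquad(2\nu)^k\le r.\tag{3}$$
Run the pilot with $\eta=\epsilon/(50\kappa^3r^2)$ and condition on a successful outcome. Put $G=A^\top A/d_0$ and $\bar\nu=(1+1/k)\nu$. Then
$$G_{ss}=1,\qquad\frac1{2\kappa^2}\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le2\kappa^2,\qquad A_{as}^2\le\bar\nu,\qquad\sum_sA_{as}^2\le2\mu r.\tag{4}$$
Note that $\bar\nu^\ell\le e\nu^\ell$ for $\ell\le k$.

Each further row is read at $k$ anchors $a=(a_1,\dots,a_k)\in[d_0]^k$ and at up to $C-k$ *target* columns. Repetitions among these columns are allowed. Let $\mathbb E_0$ denote the expectation over uniform $a$. For nonempty $J\subseteq[k]$, define $\phi_J=\phi_J(a)\in\mathbb R^r$ by
$$\phi_{J,s}=\prod_{i\in J}A_{a_is}.$$
We draw $a$ with density $q_{[k]}$ relative to the uniform law, using one of two choices.

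| Design | Density $q_J$ | Weight $\rho$ | Gain $g$ |
|---|---|---|---|
| Fixed | $1$ | $1/\nu$ | $\frac\nu\mu\big((1+1/\nu)^k-1\big)$ |
| Adaptive | $\frac12+\frac1{2r}\lVert\phi_J\rVert^2$ | $1$ | $2^k-1$ |

In both cases, $q_J$ is the marginal density of $(a_i)_{i\in J}$, because $G_{ss}=1$. Also, $g\le2^k$.

The adaptive design is easy to sample. With probability $1/2$, use uniform anchors. Otherwise, guess a uniform label $t$ and draw the anchors independently with probabilities $A_{at}^2/d_0$.

For a row $y$ and a target column $j$, define
$$\xi_j=y_j\sum_{J\ne\emptyset}\rho^{|J|}\,\frac{\prod_{i\in J}y_{j_{a_i}}}{q_J}\,\phi_J,\qquad K=\sum_{J\ne\emptyset}\rho^{|J|}G^{\circ|J|}.\tag{5}$$
If the row has label $s$, then $\xi_j$ equals $U_{js}z$ up to the pilot error, where
$$z=\sum_{J\ne\emptyset}\rho^{|J|}\frac{\phi_{J,s}}{q_J}\phi_J.$$

**Lemma 3.2.** For every $j$, we have $\mathbb E[rK^{-1}U_{js}z]=v_j$.

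*Proof.* The matrix $K$ is invertible by (2) and (4). Given $s$, the mean of $\phi_{J,s}\phi_J/q_J$ is $\mathbb E_0[\phi_{J,s}\phi_J]=G^{\circ|J|}e_s$. Thus $\mathbb E[z\mid s]=Ke_s$. Averaging over $s$ gives the claim. ∎

### 3.1 Variance Reduction

A single set $J$ would already give an unbiased estimator of $v_j$. Combining all of them divides the variance bound by the gain $g$.

**Theorem 3.3.** Under (3) and (4), both designs satisfy $\mathbb E\|K^{-1}z\|^2\le52\kappa^6r/g$.

*Algorithmic implications.* With uniform anchors, each extra entry in a product can multiply its variance by $\nu$, which forces the discount $\rho=1/\nu$. Importance sampling removes this loss. One distribution does so for all sets $J$ at once, since its marginal on each $J$ is the right distribution for that set.

### 3.2 Sample Complexity

> **Algorithm 1: Estimation from anchor products**
>
> 1. Run the pilot, and set $N=\lceil10^4\kappa^8r^2/(g\epsilon^2)\rceil$.
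> 2. Split $[d]$ into $\lceil d/(C-k)\rceil$ groups of at most $C-k$ target columns.
> 3. For each group, read $N$ fresh rows at that group and at independently drawn anchor tuples.
> 4. Let row $j$ of $\widetilde U$ be $rK^{-1}$ times the average of the $N$ values of $\xi_j$.
> 5. Cap the singular values of $\widetilde U$ at $\kappa\sqrt d$ to get $\widehat U$. Return $\widehat T=\widehat U\widehat U^\top/r$.

**Theorem 3.4 (Upper bounds).** Let $C\ge3$ and assume (3). With either design, Algorithm 1 runs in polynomial time and has accuracy $\epsilon$ on $\mathcal U(\nu,\mu,\kappa)$. It uses
$$O\left(\frac{\kappa^8r^2d}{\epsilon^2(C-k)\,g}\right)+\mathrm{poly}(r,\kappa,1/\epsilon)$$
rows. The adaptive design uses only two batches.

**Theorem 3.5 (Lower bounds).** Let $d\ge300r^2$.

**(a)** Every adaptive procedure that reads at most $C$ entries per row and has accuracy $1/12$ on $\mathcal U(1,1,2)$ satisfies
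$$n\ge\frac{rd}{30\log(1+2^C/r)}\ge\frac{r^2d}{30\cdot2^C}.$$

**(b)** Let $\nu\le r/100$ be an integer dividing $r$ and $d$. Every procedure with a fixed design and accuracy $1/12$ on $\mathcal U(\nu,1,2)$ satisfies
$$\sum_{i=1}^n\mathbb E\,\Gamma_\nu(|S_i|)\ge\frac{r^2d}{40}.$$

Part (b) does not require a bound on $|S_i|$. Under independent sampling at rate $C/d$, we have $\mathbb E\binom{|S_i|}\ell\le C^\ell/\ell!$, and so $\mathbb E\,\Gamma_\nu(|S_i|)\le\frac12C^2e^{C/\nu}$. Taking $\nu=C$ shows that every estimator in the model of Zhang et al. needs $\Omega(r^2d/C^2)$ rows.

**Corollary 3.6 (Optimal rates).** There is an absolute constant $c_0$ such that the following holds. Fix $\kappa\ge2$, $\mu\ge1$ and $0<\epsilon\le1/12$, and let $C\ge3$. The implied constants depend only on $\kappa,\mu,\epsilon$.

**(a)** If $\nu$ is an integer dividing $r$ and $d$, $r\ge\max\{(2\nu)^{C-1},100\nu\}$, and $d\ge r^{c_0}$, then (1) holds.

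**(b)** If $\nu=1$ and $d\ge Cr^{c_0}$, then $n_{\rm fix}\asymp n_{\rm ad}\asymp rd/\log(1+2^C/r)$.

*Proof.* The lower bounds follow from Theorem 3.5. For the upper bounds, the assumptions on $d$ absorb the cost of the pilot.

For (a), take $k=C-1$ in the adaptive design. In the fixed design, take $C-k=\min\{\nu,\lfloor C/2\rfloor\}$. If $C\le2\nu$, then $\mu(C-k)g\ge(C-k)k\ge C^2/6$, while
$$\Gamma_\nu(C)\le\tbinom C2(1+1/\nu)^{C-2}\le e^2C^2/2.$$
If $C>2\nu$, then $(1+1/\nu)^k\ge2$, and so
$$\mu(C-k)g\ge\tfrac12\nu^2(1+1/\nu)^{C-\nu}\ge\Gamma_\nu(C)/(2e).$$

For (b), use the fixed design with $k=\min\{C-1,\lfloor\log_2r\rfloor\}$. In either case, $(C-k)(2^k-1)\gtrsim r\log(1+2^C/r)$. ∎

For $\nu=C$, the two rates in (1) are $r^2d/C^2$ and $r^2d/2^C$. The gap can also be polynomial in the rank. For $\nu=2$ and $r=4^{C-1}$, the rates are $r^{1.707\ldots}d$ and $r^{1.5}d$.

**Remark 3.7.** Zhang et al. measure absolute error, and their proof normalizes the factors so that $\|T\|_F\asymp\sqrt r$. Their accuracy $\epsilon$ corresponds to our $\epsilon/\sqrt r$. On their scale, the leading term of our adaptive bound is $r^3d/(2^C\epsilon^2)$, compared with their $r^5d\log d/(C^2\epsilon^2)$.

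## 4 Proof Techniques and Extensions

### 4.1 Main Proof Ideas

*Distinct products are nearly orthogonal.* The vectors $\phi_J$ have mean squared length $r$. The next lemma shows that their inner products have order only $\sqrt r$, up to powers of $\nu$. It controls the cross terms in Theorem 3.3.

**Lemma 4.1.** For $J\ne J'$ and $w\in\mathbb R^r$,
$$\mathbb E_0\Big(\sum_sw_s\phi_{J,s}\phi_{J',s}\Big)^2\le2\kappa^2\bar\nu^{|J\cap J'|}\|w\|^2.$$

*Proof.* Let $H_{st}=d_0^{-1}\sum_aA_{as}^2A_{at}^2$. This matrix is positive semidefinite, with entries in $[0,\bar\nu]$. Since the anchors are independent under $\mathbb E_0$, the left side equals $w^\top(G\circ F)w$, where
$$F=G^{\circ(|J\triangle J'|-1)}\circ H^{\circ|J\cap J'|}.$$
The matrix $F$ is positive semidefinite, with diagonal entries at most $\bar\nu^{|J\cap J'|}$. Now apply (2). ∎

*The information in an adaptively read row.* An adaptive design can search for unusual columns that isolate a few factors, so its observations need not look uniform. To handle this, we reveal a random half of the factors in the analysis. The design does not know which half was revealed, so that half predicts its observations well.

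**Lemma 4.2.** Let $U$ be a random sign matrix. Let $X$ be the transcript of a deterministic adaptive design that reads at most $C$ entries per row. Let $R$ be a uniformly random subset of $[r]$, independent of $(U,X)$, and set $W=(R,(u_s)_{s\in R})$. Then
$$I(U;X\mid W)\le n\log(1+2^{C+1}/r).$$

*Proof.* Let $n_i\ge1$ count the factors that agree with all entries read in row $i$, and let $m_i$ count those among them that lie in $R$. Given $U$, the transcript has probability $\prod_i(n_i/r)$.

Define a reference law $Q_W$ on transcripts by running the design on different independent rows. Each such row equals a given revealed factor with probability $1/(|R|+2^C)$, and is otherwise a fresh uniform sign vector. Then
$$Q_W(X)\ge\prod_i\frac{m_i+1}{|R|+2^C}.$$
Conditional mutual information is at most the expected divergence from any reference law that depends only on $W$. Therefore,
$$I(U;X\mid W)\le\sum_i\left(\mathbb E\log\frac{n_i}{m_i+1}+\mathbb E\log\frac{|R|+2^C}{r}\right).$$

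Given $(U,X)$, the count $m_i$ is $\mathrm{Bin}(n_i,1/2)$, so $1/(m_i+1)$ has conditional mean at most $2/(n_i+1)$. By Jensen's inequality, the two terms are at most $\log2$ and $\log(1/2+2^C/r)$. ∎

For fixed designs, we hide the factors on $\nu$ random disjoint blocks of columns. A set of $\ell$ positions chosen in advance lies inside the row's own block with probability at most $\nu^{-\ell}$. This produces the sum $\Gamma_\nu$.

### 4.2 Extensions

Equal norms are not needed for an exponential gain. After rescaling, any $U$ with condition number at most $\kappa$ meets the norm condition below with $\theta=\kappa^{-2}$.

**Proposition 4.3.** Let $\kappa^{-2}\le\theta\le1$, and replace the first two conditions of Assumption 2.1 by
$$\theta d\le\|u_s\|^2\le d,\qquad U_{js}^2\le\nu\|u_s\|^2/d.$$
If also $(4\nu)^k\le r$, the adaptive bound of Theorem 3.4 is attainable with $g=(1+\theta)^k-1$ and with $\kappa^8$ replaced by $\kappa^{O(1)}$.

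Some control on spikiness is needed. Incoherence and conditioning alone do not allow any design to beat $C^{-2}$.

**Proposition 4.4.** Let $d\ge10^4r^2$. Consider the factors $U_{js}=\sqrt r\,\mathbf 1\{b_j=s\}$, where $b_j\in[r]$ and each label is used between $0.9d/r$ and $1.1d/r$ times. They have coherence $1$ and condition number below $2$. Every adaptive procedure that reads at most $C$ entries per row and has accuracy $1/12$ on this class needs $n\ge r^2d/(40C^2)$.

## 5 Related Work

The closest works are Zhang et al. (2026), whose model we use, and Cao et al. (2023), whose upper bound covers all low-rank matrices with bounded entries. Cao et al. observed an $r^2$ dependence in experiments and suspected that it is fundamental. Theorem 3.5(a) shows that, in the worst case, it persists even when their two entries are chosen adaptively. Lounici (2014), Cai et al. (2021) and Stephan and Zhu (2024) analyze estimators built from pairwise products under random sampling. The first two also prove minimax lower bounds for that sampling.

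Gonen et al. (2016) study subspace learning when the learner chooses a few attributes of each example, without incoherence or mixture structure. In ordinary matrix completion, adaptive sampling weakens coherence requirements (Krishnamurthy and Singh, 2014; Chen et al., 2015), but those methods use at least about $r$ entries per row. To our knowledge, neither rate in (1), nor an adaptivity gap exponential in $C$, appears in earlier work.

The number of observations per sample also matters in learning discrete mixtures (Rabani et al., 2014). Kong et al. (2020) use logarithmically many examples per task to identify its component in mixed regression. Our main regime has $C\lesssim\log r$, where a row need not reveal its label.

Several ingredients are classical. The pilot uses tensor decomposition (Anandkumar et al., 2014; Bhaskara et al., 2014). The estimator combines inverse-probability weighting (Horvitz and Thompson, 1952), length-squared sampling (Frieze et al., 2004) and a defensive mixture (Hesterberg, 1995). The calculation in Lemma 4.2 adapts the standard risk bound for Laplace's add-one rule; see Mourtada and Gaïffas (2022).

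## 6 Conclusion

For common means with bounded spikiness, the optimal rank dependence at constant relative error is quadratic when $C$ is fixed. The best gain from $C$ entries per row is $\Gamma_\nu(C)$ for fixed designs and $2^C$ for adaptive ones.

Our fixed design concentrates many observations on the anchors. We do not know whether uniformly random positions attain the same rate, especially in polynomial time. The optimal rates for $r\ll(2\nu)^{C-1}$ with $\nu>1$, and for noisy rows, are also left open.

## Appendix A. Proof of Theorem 3.3

Let $B=\sum_{J\ne\emptyset}\rho^{|J|}=(1+\rho)^k-1$. By (2) and (4),
$$\lambda_{\min}(K)\ge B/(2\kappa^2).\tag{6}$$
It therefore suffices to prove $\mathbb E\|z\|^2\le13\kappa^2rB^2/g$. Expanding the square and averaging over the label gives
$$\mathbb E\|z\|^2=\frac1r\sum_{J,J'}\rho^{|J|+|J'|}\,\mathbb E_0\left[\frac{q_{J\cup J'}}{q_Jq_{J'}}\langle\phi_J,\phi_{J'}\rangle^2\right].\tag{7}$$
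We will use $\nu^k\le r/2^k\le r/g$.

**Adaptive design.** Here $g=B$. We have $\|\phi_J\|^2\le2rq_J$ and $\mathbb E_0\|\phi_J\|^2=r$. Hence the terms with $J=J'$ contribute at most $2rB$.

For $J\ne J'$, the entry bound in (4) gives
$$q_{J\cup J'}\le\bar\nu^{|J'\setminus J|}q_J,\qquad q_{J\cup J'}\le\bar\nu^{|J\setminus J'|}q_{J'}.$$
Taking the geometric mean and using $q_J,q_{J'}\ge1/2$, we get
$$\frac{q_{J\cup J'}}{q_Jq_{J'}}\le2\bar\nu^{|J\triangle J'|/2}.\tag{8}$$
By Lemma 4.1 with $w=\mathbf 1$, each such term contributes at most $4\kappa^2\bar\nu^{(|J|+|J'|)/2}\le4e\kappa^2\nu^k$. Thus
$$\mathbb E\|z\|^2/B^2\le2r/g+4e\kappa^2\nu^k\le13\kappa^2r/g.$$

**Fixed design.** Here $g=\nu B/\mu$. Let $H$ be as in Lemma 4.1. By (4),
$$\sum_{s,t}H_{st}=\frac1{d_0}\sum_a\Big(\sum_sA_{as}^2\Big)^2\le2\mu r^2.$$
It follows that
$$\mathbb E_0\|\phi_J\|^4=\sum_{s,t}H_{st}^{|J|}\le2e\mu r^2\nu^{|J|-1}.$$
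The terms with $J=J'$ therefore contribute at most $2e\mu rB/\nu$. By Lemma 4.1, the others contribute at most $2e\kappa^2\nu^kB^2$. Thus
$$\mathbb E\|z\|^2/B^2\le2er/g+2e\kappa^2\nu^k\le13\kappa^2r/g.\qquad∎$$

## Appendix B. Proof of Theorem 3.4

### B.1 Proof of Lemma 3.1

We use the stability of Jennrich's algorithm (Bhaskara et al., 2014, Theorem 2.3), in its symmetric case.

> Let $[x_1,\dots,x_r]\in\mathbb R^{m\times r}$ have $r$ singular values in $[1/L,L]$. Suppose $\sum_sx_s^{\otimes3}$ is given up to a sufficiently small entrywise error $1/\mathrm{poly}(m,L,1/\delta)$. Then a randomized polynomial-time algorithm recovers all the $x_s$, up to order and Euclidean error $\delta$, with probability at least $0.99$.

The cited theorem returns the terms $x_s^{\otimes3}$. Real cube roots of their diagonal entries give the vectors.

Set $\delta=c\eta/(r\kappa^2\sqrt\nu)$ for a small absolute constant $c$. Draw $d_0=\lceil100r^2\nu/\delta^2\rceil$ independent uniform indices $j_a$, and let $A^0_{as}=U_{j_as}$. Then
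$$\mathbb E\|A^{0\top}A^0/d_0-U^\top U/d\|_F^2\le r^2\nu/d_0,$$
so this difference has norm at most $\delta$ with probability at least $0.99$. The eigenvalues of $U^\top U/d$ lie in $[\kappa^{-2},\kappa^2]$. On this event, the quoted result therefore applies to $A^0$ with polynomially bounded $L$.

The product of a row's entries at $j_a,j_b,j_c$ has mean $r^{-1}\sum_sA^0_{as}A^0_{bs}A^0_{cs}$ and magnitude at most $\nu^{3/2}$. Assign polynomially many rows to each of the $d_0^3$ triples. By Chebyshev's inequality and a union bound, all tensor entries are estimated to the required precision with probability at least $0.99$.

Decompose the tensor, and rescale each recovered vector to squared norm $d_0$. The entrywise error is then $O(\delta\sqrt\nu)$, and the normalized Gram matrix has error $O(r\delta\sqrt\nu)$. Both are at most $\eta$ when $c$ is small. ∎

### B.2 Error of Algorithm 1

Condition on a successful pilot. Define $U^\circ$ in the same way as $\widetilde U$, with each $\xi_j$ replaced by $U_{js}z$. By Lemma 3.2, each row of $U^\circ$ is an average of $N$ independent unbiased estimates.

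The pair $(s,a)$ has the same law for every target column, and $\sum_jU_{js}^2=d$. Theorem 3.3 therefore gives
$$\mathbb E\|U^\circ-U\|_F^2\le\frac{r^2d}{N}\,\mathbb E\|K^{-1}z\|^2\le\frac{52\kappa^6r^3d}{Ng}\le\frac{\epsilon^2rd}{160\kappa^2}.$$
By Markov's inequality, $\|U^\circ-U\|_F\le\epsilon\sqrt{rd}/(4\kappa)$ with probability at least $0.9$.

Next we bound the effect of the pilot error. For every $J$,
$$\Big|\prod_{i\in J}y_{j_{a_i}}-\phi_{J,s}\Big|\le k\eta\bar\nu^{(k-1)/2},\qquad\|\phi_J\|\le\sqrt r\,\bar\nu^{k/2},\qquad q_J\ge\tfrac12.$$
Combining these with $|y_j|\le\sqrt\nu$, the bound (6), and $k\nu^k\le r$, we obtain
$$\|rK^{-1}(\xi_j-U_{js}z)\|\le4e\kappa^2\eta r^{5/2}\le\epsilon\sqrt r/(4\kappa).$$
Hence $\|\widetilde U-U\|_F\le\epsilon\sqrt{rd}/(2\kappa)$ with overall probability at least $0.8$.

Step 5 is the Frobenius projection onto a convex set containing $U$, so $\widehat U$ satisfies the same bound. Both $\widehat U$ and $U$ have spectral norm at most $\kappa\sqrt d$. Thus
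$$\|\widehat U\widehat U^\top-UU^\top\|_F\le2\kappa\sqrt d\,\|\widehat U-U\|_F\le\epsilon d\sqrt r\le\epsilon\|UU^\top\|_F.$$

After the pilot, the algorithm uses at most $2Nd/(C-k)$ rows. Each sum in (5) has fewer than $2^k\le r$ terms, so the running time is polynomial. ∎

## Appendix C. Proof of Theorem 3.5

### C.1 The Prior and a Reduction to Mutual Information

Both parts use the following prior, with $\nu=1$ in part (a). Split the factors into $\nu$ groups of size $m=r/\nu$. Split the $d$ coordinates uniformly at random into $\nu$ equal blocks. A factor in group $h$ has independent uniform entries $\pm\sqrt\nu$ on block $h$ and is zero elsewhere.

Then $\|u_s\|^2=d$, $\|v_j\|^2=r$, and $\mathbb E\|U^\top U/d-\mathrm{Id}\|_F^2\le r^2/d$. The condition number is at most $2$ whenever $\|U^\top U/d-\mathrm{Id}\|\le3/5$. Since $d\ge300r^2$, we have $U\in\mathcal U(\nu,1,2)$ with probability at least $0.99$.

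Let $\widehat T_r$ be a best rank-$r$ approximation of $\widehat T$. Let $P$ be a rank-$r$ orthogonal projection whose range contains that of $\widehat T_r$. When $U$ is in the class and the procedure succeeds, $\|\widehat T_r-T\|_F\le\|T\|_F/6$. Consequently,
$$\sigma_{\min}(U)\|U-PU\|_F\le\|(U-PU)U^\top\|_F\le\tfrac16\|UU^\top\|_F\le\tfrac16\sigma_{\max}(U)\|U\|_F.$$
This gives $\|PU\|_F^2\ge\frac89rd$ with probability at least $0.66$. Therefore,
$$\mathbb E\|PU\|_F^2\ge0.58\,rd.\tag{9}$$

We now bound the left side from above. We do so for each value of the procedure's random seed, and average over the seed at the end.

Let $x$ have independent coordinates, each either a uniform sign or identically zero. For a fixed rank-$r$ projection $P$ and a standard Gaussian vector $\gamma$,
$$\mathbb E_xe^{\|Px\|^2/4}=\mathbb E_\gamma\mathbb E_xe^{\langle P\gamma,x\rangle/\sqrt2}\le\mathbb E_\gamma e^{\|P\gamma\|^2/4}=2^{r/2}.$$
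Suppose side information $W$ determines a set $D\subseteq[r]$ such that, given $W$, the vectors $u_s/\sqrt\nu$ for $s\in D$ are independent and of this form. Recall the Donsker–Varadhan inequality, $\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^f$. Apply it to the laws of $U$ given $(X,W)$ and given $W$, where $X$ is the transcript. This yields
$$\frac1{4\nu}\,\mathbb E\sum_{s\in D}\|Pu_s\|^2\le I(U;X\mid W)+\frac{r^2\log2}{2}.\tag{10}$$

### C.2 Adaptive Designs

Take $W$ from Lemma 4.2 and $D=[r]\setminus R$. Since $R$ is independent of $(U,X)$, the left side of (10) equals $\frac18\mathbb E\|PU\|_F^2$. With (9), this gives
$$0.58\,rd\le8n\log(1+2^{C+1}/r)+4r^2\log2\le16n\log(1+2^C/r)+0.01\,rd.$$
Part (a) follows. ∎

### C.3 Fixed Designs

The seed determines the sets $S_i$. Let $W$ consist of the coordinate partition and the group of each row's label, and take $D=[r]$.

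Let $Z=\sum_su_s$. Given $W$, this vector takes at most $(m+1)^d$ values. The observations $X_i$ from different rows are independent given $(U,W)$. Hence
$$I(U;X\mid W)\le d\log(m+1)+\sum_iI(U;X_i\mid W,Z).$$

Let $\ell_i$ be the number of positions of $S_i$ in row $i$'s own block. This number is determined by $W$, and all other observed entries of the row are zero. If $\ell_i\le1$, then $(W,Z)$ determines the conditional law of $X_i$ given $(U,W)$, so the row contributes nothing.

If $\ell_i\ge2$, that law is, up to scaling, the empirical distribution of $m$ independent uniform points of $\{\pm1\}^{\ell_i}$. Use the uniform distribution as a reference, and bound KL divergence by $\chi^2$ divergence. The row then contributes at most
$$\frac{2^{\ell_i}-1}{m}\le\frac{3(2^{\ell_i}-1-\ell_i)}{m}=\frac3m\sum_{t\ge2}\binom{\ell_i}{t}.$$

Any $t$ given positions lie in the row's block with probability at most $\nu^{-t}$. Thus $\mathbb E\binom{\ell_i}t\le\binom{|S_i|}t\nu^{-t}$, and
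$$I(U;X\mid W)\le d\log(m+1)+\frac3{r\nu}\sum_i\Gamma_\nu(|S_i|).$$
Substituting this into (10) and using (9), we get
$$0.58\le\frac{4\log(m+1)}m+\frac{2\nu r\log2}{d}+\frac{12}{r^2d}\sum_i\mathbb E\,\Gamma_\nu(|S_i|).$$
For $m\ge100$ and $d\ge300r^2$, the first two terms total less than $0.19$. Part (b) follows. ∎

## Appendix D. Proofs of the Extensions

### D.1 Proof of Proposition 4.3

Run the pilot as before, but rescale its output only enough to ensure $G_{ss}\in[\theta,1]$. Build $\phi_J$ and $K$ from $A$, with $\rho=1$. Build $q_J$ from the version of $A$ whose columns are normalized to squared norm $d_0$.

For a sufficiently small inverse-polynomial $\eta$, the normalized entries have squares at most $\bar\nu$. Also, $\|G\|\le2\kappa^2$ and $\lambda:=\lambda_{\min}(G)\ge1/(2\kappa^4)$. Lemmas 3.2 and 4.1, the bound (8), and the inequality $\|\phi_J\|^2\le2rq_J$ all remain valid.

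Let $\Delta=\operatorname{diag}(K)$. Its diagonal entries are $(1+G_{ss})^k-1\ge g$. By (2), $K\succeq\lambda\Delta$, and therefore
$$\|K^{-1}z\|^2\le\frac{z^\top\Delta^{-1}z}{\lambda^2g}.$$

Expand $\mathbb E[z^\top\Delta^{-1}z]$ as in (7), with one inner product replaced by $\phi_J^\top\Delta^{-1}\phi_{J'}$. The terms with $J=J'$ total at most $2\operatorname{tr}(\Delta^{-1}K)=2r$.

For each other term, apply (8), the Cauchy–Schwarz inequality, and Lemma 4.1 with $w=\mathbf 1$ and with $w=\Delta^{-1}\mathbf 1$. This bounds the term by $4e\kappa^2\nu^k/g$. There are at most $4^k$ such terms and $g\ge\kappa^{-2}$, so they total at most $4e\kappa^4r$. Hence $\mathbb E\|K^{-1}z\|^2\lesssim\kappa^{12}r/g$.

Appendix B.2 now applies, using $\sum_jU_{js}^2\le d$ and $\|UU^\top\|_F\ge\theta d\sqrt r$. The bound on the pilot error grows by at most a factor $r\kappa^{O(1)}$, which is offset by decreasing $\eta$. ∎

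### D.2 Proof of Proposition 4.4

Draw the column labels $b_j$ independently and uniformly. By Chebyshev's inequality and a union bound, $U$ lies in the stated class with probability at least $0.99$. Here $T_{ij}=\mathbf 1\{b_i=b_j\}$.

**Reduction to guessing labels.** Given $\widehat T$ and all column labels except $b_j$, let $\hat b_j$ be the label $b$ that minimizes $\sum_{i\ne j}(\widehat T_{ij}-\mathbf 1\{b_i=b\})^2$. In the class, the candidate indicator vectors are at squared distance at least $d/r$ from each other. A wrong guess therefore forces squared error at least $d/(4r)$ in column $j$.

Since $\|T\|_F^2\le1.1d^2/r$, a successful run makes at most $0.04d$ wrong guesses. Thus
$$\sum_j\Pr[\hat b_j=b_j]\ge0.63\,d.\tag{11}$$

**Flags.** Fix the seed, and call a nonzero observed entry a *hit*. A row with at least one hit *flags* the pair $(j,b)$ in either of two cases:

1. Column $j$ is its first hit, and some column read in the row has label $b$.
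2. Column $j$ is read in the row, and the row has label $b$.

Each row flags at most $2C$ pairs. It has a hit with probability at most $C/r$. To see this, fix $U$ and the other rows, and consider the at most $C$ columns that would be read if this row always answered zero. A hit occurs only if one of them carries the row's label. The expected number of flagged pairs is thus at most $2nC^2/r$.

**Coupling.** Fix $j$, the other column labels, and $b\ne b'$. We couple the runs with $b_j=b$ and $b_j=b'$, and call them run $b$ and run $b'$. Call a column *special* if it is $j$ or has label $b$ or $b'$.

Rows with labels outside $\{b,b'\}$ get the same label in both runs. Each remaining row answers zero until a special column is read, so we may postpone choosing its label until then. If that column is $j$, give the row opposite labels in the two runs. Otherwise, give it equal labels.

The runs agree until one such row has been read both at $j$ and at another special column. At that moment, consider the special columns other than $j$ that have been read in this row.

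- Suppose they carry both labels. Then $j$ was read last, so the row has the same label in both runs, say $b'$. It flags $(j,b')$ in run $b$.
- Suppose they all carry one label, say $b'$. In run $b$, either the row has label $b'$ and a hit, or it has label $b$ and its first hit is $j$. Either way, it flags $(j,b')$.

The remaining cases are symmetric. The total variation distance between the two transcripts is therefore at most
$$\Pr[(j,b')\text{ is flagged in run }b]+\Pr[(j,b)\text{ is flagged in run }b'].$$
Average over independent uniform $b,b'$ and over the other labels, and sum over $j$. The result is at most $(2/r)\cdot2nC^2/r$.

In run $b'$, the guess $\hat b_j$ equals the independent label $b$ with probability $1/r$. Hence
$$\sum_j\Pr[\hat b_j=b_j]\le\frac dr+\frac{4nC^2}{r^2}.$$
Combining this with (11) and $r\ge2$ gives $n\ge r^2d/(40C^2)$. ∎
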